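\documentclass[11pt,reqno]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myassump}{Assumption}[section]

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}

\title{A Short Convergence Proof for Plug-and-Play Proximal Gradient Descent under Proximal Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play proximal gradient descent (PnP-PGD) is often run with a denoiser that differs from the proximal map of the intended regularizer. Xu, Li and Tang recently bounded the average squared gradient of the target objective by an $\mathcal O(1/t)$ term plus a multiple of the average squared mismatch. Their proof uses three lemmas and passes through the distance between consecutive iterates. We give a direct proof of about a dozen lines. The target objective is the proximal subproblem minus a smooth convex function, and the previous iterate minimizes that function. One application of Taylor's inequality to each of the two pieces gives the result. The argument adapts Mairal's analysis of first-order surrogates. It also needs fewer hypotheses, replaces the leading constant $16/(1-\eta L_f)$ by $8$, and covers the endpoint $\eta L_f=1$.
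\end{abstract}

\section{Introduction}

Plug-and-play (PnP) algorithms reconstruct an image by alternating between a data-consistency step and a learned denoiser~\citep{venkatakrishnan2013}. When the denoiser is a proximal map, as for learned proximal networks and suitable gradient-step denoisers~\citep{hurault2022,fang2024}, PnP-PGD is an ordinary proximal gradient method. A denoiser trained on other data only approximates the desired map. The resulting error has been studied for PnP-ADMM~\citep{shoushtari2024}, and it places PnP-PGD among the inexact proximal gradient methods~\citep{schmidt2011,gu2018}.

\noindent
For PnP-PGD, \citet[Theorem~3.1]{xu2026b} proved a stationarity bound in terms of the \emph{proximal mismatch}, the distance between the outputs of the deployed and target denoisers. Their proof, like that of its precursor~\citep{xu2026a}, is organized around the step length $\|\bx_k-\bx_{k-1}\|$. It expands the proximal subproblem to obtain a sufficient-decrease inequality, introduces a residual vector to bound the gradient by the step length, and then eliminates the step length between the two estimates. The elimination divides by $1-\eta L_f$, where $\eta$ is the step size and $L_f$ is the smoothness constant of the data term. We know of no other proof of this theorem.

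\noindent
We show that the step length can be left out altogether. The target objective splits as $F_\star=H_k-G_k$, where $H_k$ is the proximal subproblem and $G_k$ does not involve the regularizer. The minimizers of both functions are known: the target denoiser returns that of $H_k$, and the previous iterate is that of $G_k$. Comparing $\bx_k$ with these two points proves the theorem, with no expansion of squared norms and no residual vector.

\noindent
The underlying device is due to \citet[proof of Proposition~2.1]{mairal2013}. For exact majorization-minimization, he bounds the gradient of the gap between surrogate and objective by the value of that gap, sums the gaps, and deduces asymptotic stationarity. Our $G_k-\min G_k$ is his gap for the proximal gradient surrogate. \citet{li2023} use the device with inexact subproblems for smooth objectives on manifolds. The splitting is also familiar from the difference-of-convex algorithm, whose exact form has sharp gradient bounds~\citep{abbaszadehpeivasti2024,rotaru2025} and a short complexity proof~\citep{gratton2026}. What we add is the observation that this device yields the full mismatch theorem, in which $H_k$ may be nonconvex and is smooth only on one segment. We use none of these results in the proof. Table~\ref{tab:compare} compares the closest arguments.

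\begin{table}[t]
\centering
\small
\begin{tabular}{lllll}
\toprule
\textbf{Work} & \textbf{Algorithm} & \textbf{Error model} & \textbf{Gradient bounded via} & \textbf{Step size}\\
\midrule
\citet{mairal2013} & MM & Exact steps & Surrogate gap & --\\
\citet{xu2026a} & PnP-PGD & $\epsilon$-optimal steps & Step length & $\eta L_f<1$\\
\citet{xu2026b} & PnP-PGD & Proximal mismatch & Step length & $\eta L_f<1$\\
This paper & PnP-PGD & Proximal mismatch & Surrogate gap & $\eta L_f\le1$\\
\bottomrule
\end{tabular}
\caption{The arguments closest to ours. MM = majorization-minimization with majorant surrogates.}
\label{tab:compare}
\end{table}

\noindent
The paper makes two contributions:
\begin{itemize}
\item \textbf{A direct proof.} We derive every conclusion of the mismatch theorem from the identity $F_\star=H_k-G_k$ and Taylor's inequality. The complete proof is Appendix~\ref{app:main}.
\item \textbf{A stronger statement.} The same proof gives smaller constants that do not depend on the step size, and it drops two hypotheses. It applies whenever $\eta L_f\le1$, and this range cannot be enlarged.
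\end{itemize}

\section{Background and Problem Setup}

\paragraph{Mismatched PnP-PGD.}
We keep the notation of \citet{xu2026b}. Given a data term $f:\R^n\to\R$, a target regularizer $R_\star:\R^n\to\R\cup\{+\infty\}$ and $\eta>0$, the target objective is
\[
F_\star=\eta f+R_\star .
\]
Starting from $\bx_0$, PnP-PGD with an arbitrary deployed denoiser $\widehat{\mathsf D}$ computes
\begin{equation}
\bz_k=\bx_{k-1}-\eta\nabla f(\bx_{k-1}),\qquad \bx_k=\widehat{\mathsf D}(\bz_k),\qquad k\ge1 .
\label{eq:pnp}
\end{equation}
The target denoiser $\mathsf D_\star=\operatorname{prox}_{R_\star}$ would instead return a global minimizer $\bp_k:=\mathsf D_\star(\bz_k)$ of the proximal subproblem
\[
H_k(\bu):=\tfrac12\|\bu-\bz_k\|^2+R_\star(\bu).
\]
The proximal mismatch at step $k$ is $d_k:=\|\bx_k-\bp_k\|$.

\paragraph{Taylor's Inequality.}
If $\varphi$ is differentiable at each point of a segment $[\bu,\bv]$ and $\nabla\varphi$ is $M$-Lipschitz on it, then integration along the segment gives
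\begin{equation}
\varphi(\bv)\le\varphi(\bu)+\langle\nabla\varphi(\bu),\bv-\bu\rangle+\tfrac M2\|\bv-\bu\|^2 .
\label{eq:taylor}
\end{equation}
Besides~\eqref{eq:taylor}, the main proof uses only that a function with monotone gradient is convex.

\section{Theory}

We first list the hypotheses and introduce the splitting of $F_\star$. We then state the stationarity bound and compare it with the original one. The section ends with the two standard families of proximal denoisers.

\subsection{Basic Assumptions}

As in \citet{xu2026b}, $R_\star$ is finite and differentiable at the iterates, so that $\nabla F_\star(\bx_k)$ is defined.

\begin{myassump}[Data term]
\label{as:f}
The gradient $\nabla f$ exists and is $L_f$-Lipschitz on $\R^n$.
\end{myassump}

\begin{myassump}[Finite infimum]
\label{as:inf}
The value $F_\star^{\inf}:=\inf F_\star$ is finite.
\end{myassump}

\begin{myassump}[Smoothness on the mismatch segment]
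\label{as:H}
There is a constant $L_H$ such that, for each $k\ge1$, $H_k$ is differentiable at every point of $[\bp_k,\bx_k]$ and $\nabla H_k$ is $L_H$-Lipschitz on this segment.
\end{myassump}

\noindent
Assumption~3.3 of \citet{xu2026b} requires in addition that the minimizer $\bp_k$ be unique and that
\begin{equation}
\|\nabla H_k(\bx_k)\|^2\le 2L_H\big(H_k(\bx_k)-H_k(\bp_k)\big).
\label{eq:extra}
\end{equation}
We need neither condition.\footnote{Their smoothness hypothesis could also be read in the weaker sense that only the derivative along the segment is Lipschitz. Our proof covers this reading too. It uses Assumption~\ref{as:H} only through~\eqref{eq:Hvalue} and~\eqref{eq:Hgrad}. The first is then unchanged, and the second follows from the first and~\eqref{eq:extra}.}

\subsection{The Target Objective as a Difference}

For $k\ge1$, set
\begin{equation}
G_k(\bu):=\tfrac12\|\bu-\bz_k\|^2-\eta f(\bu),
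\qquad\text{so that}\qquad
F_\star=H_k-G_k .
\label{eq:split}
\end{equation}
The gradient step in~\eqref{eq:pnp} says exactly that $\nabla G_k(\bx_{k-1})=0$. When $\eta L_f\le1$, this critical point is a global minimizer. Moving from $\bx_{k-1}$ to $\bx_k$ therefore raises $G_k$, by at least $\frac14\|\nabla G_k(\bx_k)\|^2$. The same move raises $H_k$ by at most $\frac{L_H}{2}d_k^2$, because $\bx_k$ is within $d_k$ of the minimizer of $H_k$. Hence the decrease of $F_\star$ controls $\nabla G_k(\bx_k)$ up to the mismatch, while the mismatch alone controls $\nabla H_k(\bx_k)$.

\subsection{Convergence Analysis}

\begin{mythm}[Stationarity under proximal mismatch]
\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:H} hold and let $\eta L_f\le1$. For every $t\ge1$,
\begin{equation}
\min_{1\le k\le t}\|\nabla F_\star(\bx_k)\|^2
\le\frac1t\sum_{k=1}^t\|\nabla F_\star(\bx_k)\|^2
\le\frac{8\big(F_\star(\bx_0)-F_\star^{\inf}\big)}{t}
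+\frac{4L_H+2L_H^2}{t}\sum_{k=1}^t d_k^2 .
\label{eq:main}
\end{equation}
Any upper bounds $\Delta_k\ge d_k$ may be substituted for $d_k$. Moreover, $\nabla F_\star(\bx_k)\to0$ whenever $\sum_k d_k^2<\infty$, for example when $d_k^2=O(k^{-1-\nu})$ with $\nu>0$.
\end{mythm}

\noindent\emph{Proof.} See Appendix~\ref{app:main}.

\medskip
\noindent
Theorem~3.1 of \citet{xu2026b} asserts the same conclusions for $\eta L_f<1$, with the constants
\[
C_0=\frac{16\big(F_\star(\bx_0)-F_\star^{\inf}\big)}{1-\eta L_f}\ge 8\big(F_\star(\bx_0)-F_\star^{\inf}\big),
\qquad
C_1=\frac{8L_H}{1-\eta L_f}+2L_H^2\ge4L_H+2L_H^2 .
\]
It is therefore contained in Theorem~\ref{thm:main}. At the value $\eta L_f=0.95$ used in their deblurring experiments, the leading constant falls from $320$ to $8$.

\noindent
Setting $d_k=0$ in~\eqref{eq:main} gives the matched case.

\begin{mycor}[No mismatch]
If, in the setting of Theorem~\ref{thm:main}, $\widehat{\mathsf D}=\mathsf D_\star$, then
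\[
\frac1t\sum_{k=1}^t\|\nabla F_\star(\bx_k)\|^2\le\frac8t\big(F_\star(\bx_0)-F_\star^{\inf}\big).
\]
\end{mycor}

\noindent
Even without mismatch, the step-size condition cannot be relaxed under these assumptions.

\begin{myprop}[Step-size threshold]
\label{prop:threshold}
For each $\eta>1$, there is an instance with $L_f=1$ and $\widehat{\mathsf D}=\mathsf D_\star$ that satisfies Assumptions~\ref{as:f}--\ref{as:H} and for which $\|\nabla F_\star(\bx_k)\|$ is a positive constant.
\end{myprop}

\noindent\emph{Proof.} See Appendix~\ref{app:threshold}.

\subsection{Structured Proximal Denoisers}

We recall from \citet{xu2026b} why Assumption~\ref{as:H} holds in the intended applications. Let $\mathsf D_\star=\nabla\Psi$, where $\Psi:\R^n\to\R$ is differentiable and $\alpha$-strongly convex. Its convex conjugate $\Psi^*$ has the $1/\alpha$-Lipschitz gradient $(\nabla\Psi)^{-1}$ on $\R^n$ \citep[Propositions~11.3 and~12.60]{rockafellar1998}. For $R_\star=\Psi^*-\frac12\|\cdot\|^2$ we obtain
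\[
H_k(\bu)=\Psi^*(\bu)-\langle\bz_k,\bu\rangle+\tfrac12\|\bz_k\|^2 .
\]
This convex function is minimized at $\nabla\Psi(\bz_k)$, and Assumption~\ref{as:H} holds with $L_H=1/\alpha$ for every deployed denoiser.

\paragraph{Learned Proximal Networks.}
Here $\Psi$ is a smooth input-convex network plus $\frac\alpha2\|\cdot\|^2$~\citep{fang2024}. The mismatch coefficient in~\eqref{eq:main} is $4/\alpha+2/\alpha^2$.

\paragraph{Gradient-Step Denoisers.}
Here $\Psi=\frac12\|\cdot\|^2-g$, where $\nabla g$ is $L$-Lipschitz on $\R^n$ with $L<1$~\citep{hurault2022}. The same coefficient applies with $\alpha=1-L$.

\section{Conclusion}

We proved the stationarity bound for mismatched PnP-PGD by writing the target objective as a difference of two functions with known minimizers. This removes the step length from the analysis, and with it the factor $1/(1-\eta L_f)$. The bound holds on the whole range $\eta L_f\le1$. We have not tried to optimize the numerical constants.

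\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Fix $k\ge1$ and recall from~\eqref{eq:split} that $F_\star=H_k-G_k$.

Since $\eta\nabla f$ is $1$-Lipschitz, the map $\nabla G_k=\Id-\eta\nabla f-\bz_k$ is monotone and $2$-Lipschitz. It vanishes at $\bx_{k-1}$ by~\eqref{eq:pnp}. Thus $G_k$ is convex, $\bx_{k-1}$ minimizes it, and~\eqref{eq:taylor} gives
\begin{equation}
G_k(\bx_{k-1})\le G_k\big(\bx_k-\tfrac12\nabla G_k(\bx_k)\big)\le G_k(\bx_k)-\tfrac14\|\nabla G_k(\bx_k)\|^2 .
\label{eq:G}
\end{equation}
Since $\bp_k$ minimizes $H_k$, we have $\nabla H_k(\bp_k)=0$. Assumption~\ref{as:H} and~\eqref{eq:taylor} then give
\begin{align}
H_k(\bx_k)&\le H_k(\bp_k)+\tfrac{L_H}{2}d_k^2\le H_k(\bx_{k-1})+\tfrac{L_H}{2}d_k^2,
\label{eq:Hvalue}\\
\|\nabla H_k(\bx_k)\|&\le L_Hd_k .
\label{eq:Hgrad}
\end{align}
Adding~\eqref{eq:G} and~\eqref{eq:Hvalue} yields $\frac14\|\nabla G_k(\bx_k)\|^2\le F_\star(\bx_{k-1})-F_\star(\bx_k)+\frac{L_H}{2}d_k^2$. With~\eqref{eq:Hgrad}, this gives
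\begin{align*}
\|\nabla F_\star(\bx_k)\|^2
&\le2\|\nabla G_k(\bx_k)\|^2+2\|\nabla H_k(\bx_k)\|^2\\
&\le8\big(F_\star(\bx_{k-1})-F_\star(\bx_k)\big)+(4L_H+2L_H^2)\,d_k^2 .
\end{align*}
Summing over $k=1,\dots,t$ and using $F_\star(\bx_t)\ge F_\star^{\inf}$ proves~\eqref{eq:main}, whose right side is nondecreasing in each $d_k$. If $\sum_kd_k^2<\infty$, the same sum shows that $\sum_k\|\nabla F_\star(\bx_k)\|^2<\infty$, so $\nabla F_\star(\bx_k)\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:threshold}}
\label{app:threshold}

\begin{proof}
Take $n=1$, $f(x)=x^2/2$, $R_\star(x)=(\eta-2)x^2/2$ and $x_0=1$. Then $F_\star(x)=(\eta-1)x^2\ge0$ and $H_k''=\eta-1>0$. The assumptions hold with $L_H=\eta-1$, and $\mathsf D_\star(z)=z/(\eta-1)$. Since $z_k=(1-\eta)x_{k-1}$, we get $x_k=-x_{k-1}$. Hence $|F_\star'(x_k)|=2(\eta-1)$ for all $k$.
\end{proof}

\end{document}
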